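\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sub-Gaussian Comparison with Constant One in Every Dimension,\\ and the Worst-Case Sample Complexity of Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for norm regularized regression with sub-Gaussian designs rest on Talagrand's comparison theorem, and they inherit its unspecified constant. We prove that for sums this constant tends to one, uniformly in the dimension. A normalized sum of $n$ independent, or martingale difference, $\kappa$-sub-Gaussian vectors is dominated in convex order by $(1+O((\log n)^{-1/4}))\kappa$ times a standard Gaussian vector. The coordinates may be arbitrarily dependent and the dimension arbitrarily large, so the theorem applies where Gaussian approximation is false. We deduce the sharp bound on the regularization parameter for every norm, and a Gordon inequality for convex Lipschitz losses. We then determine the worst-case sample complexity. For a convex error cone of Gaussian width $w$, every isotropic $\kappa$-sub-Gaussian design satisfies the restricted eigenvalue condition after $(1+o(1))\kappa^2w^2$ samples, and for every cone some such design needs that many. The same number of samples gives restricted strong convexity for generalized linear models.
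\end{abstract}

\section{Introduction}

A structured parameter $\theta^*\in\R^p$ is commonly estimated from samples $Z^n=\{(y_i,X_i)\}_{i=1}^n$ by
\begin{equation}\label{eq:est}
\hat\theta_{\lambda_n}\in\argmin_{\theta\in\R^p}\ \cL(\theta;Z^n)+\lambda_nR(\theta),
\end{equation}
with a convex loss $\cL$ and a norm $R$. When the design matrix $X$ is Gaussian, the theory of such estimators is exact. Recovery begins at $n\approx w^2$ samples, where $w$ is the Gaussian width of the error cone, and the error is known with its constant \cite{gord88,crpw12,almt14,oyth13}. Banerjee, Chen, Fazayeli and Sivakumar \cite{bcfs15} showed that Gaussian widths also control the regularization parameter and the sample complexity for every norm and every design with independent sub-Gaussian rows. Their bounds hold up to constants, so they do not say how many samples a sub-Gaussian design can cost.

The constants come from Talagrand's comparison theorem \cite{tala87}. In the form due to van Handel \cite{vanh25}, it says that a $1$-sub-Gaussian vector $V$ satisfies $Ef(V)\le Ef(Cg)$ for all convex $f$, with $g$ standard Gaussian and $C$ absolute; see also \cite{liu25,sota26,hst26}. One cannot take $C=1$, since a random sign already needs $C\ge\sqrt{\pi/2}$. Sharp one-dimensional constants are studied in \cite{dapo26,zhan26}. For restricted eigenvalues, the best general bound we know of asks for $C\kappa^2\log(2\kappa)\,w^2$ samples, where $\kappa$ is the sub-Gaussian parameter \cite{lmpv17,jlpy22}.

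Sharp constants for non-Gaussian designs have mostly come from universality theorems, which need more structure. Some assume independent entries and a sample size not much smaller than $p$ \cite{blm15,oytr15,hash22}. Others assume nearly Gaussian projections \cite{mosa22} or concentrated quadratic forms \cite{koso26}, or treat the Lasso with linear images of independent entries \cite{mepa26}. Some such assumption is needed, because the Gaussian predictions fail for general sub-Gaussian designs (Sections~\ref{sec:lambda} and~\ref{sec:re}).

This paper shows that a sharp one-sided theory holds with no assumption beyond sub-Gaussianity, for all norms and all $p$. The results are summarized below.

{\bf Comparison with constant one:} If $X_1,\dots,X_n$ are independent and $Ee^{\ip{v}{X_i}}\le e^{\kappa^2\|v\|^2/2}$ for all $v$, then for every convex $f$,
\[
Ef\Big(\frac1{\sqrt n}\sum_{i=1}^nX_i\Big)\le Ef\big((1+\zeta(n))\,\kappa g\big),\qquad \zeta(n)=\frac{C}{(\log 2n)^{1/4}} .
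\]
This is the main theorem. The dimension appears nowhere, and the result extends to martingales.

{\bf Bounds on the regularization parameter:} For noise of variance $\sigma^2$, the dual norm of the gradient at $\theta^*$ is bounded by $(1+o(1))\kappa\sigma\,w(\Omega_R)/\sqrt n$ plus a Gaussian deviation term, where $\Omega_R$ is the unit ball of $R$. The Lasso attains the factor $\kappa$.

{\bf Restricted eigenvalues and restricted strong convexity:} On a convex cone of width $w$, both conditions hold once $n\ge(1+\epsilon)\kappa^2w^2$. For each cone, an admissible design violates them when $n\le(1-\epsilon)\kappa^2w^2$.

{\bf Putting the results together:} For every norm, an isotropic $\kappa$-sub-Gaussian sample is worth at least $\kappa^{-2}$ Gaussian samples in sample complexity, and this exchange rate is exact. In particular, random signs are never worse to leading order than Gaussian measurements, however large $p$ is.

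Section~\ref{sec:cx} states the comparison theorem. Sections~\ref{sec:lambda} and~\ref{sec:re} treat the regularization parameter and least squares, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:glm} treats generalized linear models. Section~\ref{sec:conc} concludes. Proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $B_2^p$ for its unit ball, and $\tn{V}=(E\|V\|^2)^{1/2}$. The vector $g$ is standard Gaussian and $w(A)=E\sup_{u\in A}\ip gu$. Absolute constants are denoted $C,c_1$, and $C$ may change from line to line. A term $o(1)$ in a probability bound tends to zero as $n\to\infty$ at a rate depending only on $\kappa$ and $\epsilon$.

\section{Gaussian Domination of Sub-Gaussian Sums}\label{sec:cx}

Call $V$ {\em $a$-sub-Gaussian} if $Ee^{\ip vV}\le e^{a^2\|v\|^2/2}$ for all $v$. This forces $EV=0$, and the smallest such $a$ is equivalent to the $\psi_2$ norm used in \cite{bcfs15}. Write $V\preceq V'$ if $Ef(V)\le Ef(V')$ for all convex $f:\R^p\to\R$.

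\begin{theo}\label{thm:main}
Let $n\ge1$ be real, and let $a_i\ge0$ be finitely many numbers with $\sum_ia_i^2\le1$ and $\max_ia_i^2\le1/n$. Suppose that each $\xi_i\in\R^p$ is $a_i$-sub-Gaussian conditionally on $\xi_1,\dots,\xi_{i-1}$. Then
\[
\sum_i\xi_i\ \preceq\ (1+\zeta(n))\,g,\qquad \zeta(n)=C(\log 2n)^{-1/4}.
\]
\end{theo}

The leading constant is exact for every distribution. Let $X_i$ be i.i.d.\ with smallest sub-Gaussian parameter $\kappa$. Exponentials are convex, so $n^{-1/2}\sum_iX_i\preceq cg$ requires $c\ge\kappa$. Theorem~\ref{thm:main} says that for long sums, exponentials are essentially the only convex functions one has to test.

Since $p$ is arbitrary, the theorem also covers non-parametric classes. Let $\mathcal H$ be a countable class of functions such that $Ee^{h(x)}\le e^{\kappa^2Eh(x)^2/2}$ for all $h$ in its linear span, and let $(G_h)$ be the centered Gaussian process with covariance $Eh(x)h'(x)$. Applying the theorem to finite subclasses gives
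\[
E\sup_{h\in\mathcal H}\frac1{\sqrt n}\sum_{i=1}^nh(x_i)\le(1+\zeta(n))\,\kappa\,E\sup_{h\in\mathcal H}G_h .
\]

The proof starts from a crude constant and shows that any constant larger than one can be improved by summing.

\begin{lemm}\label{lem:step}
Let $0<\delta<1$ and $m=2\lceil4/\delta\rceil$. Suppose that, conditionally on $\xi_1,\dots,\xi_{j-1}$, each $\xi_j$ is $(1-\delta)$-sub-Gaussian and satisfies $\xi_j\preceq g$. Then
\[
\frac1{\sqrt m}\sum_{j=1}^m\xi_j\ \preceq\ (1-10^{-8}\delta^4)\,g .
\]
\end{lemm}

The idea is as follows. Write each $\xi_j$ as a conditional expectation of a Gaussian vector $G_j$. If the comparison for the sum were nearly tight, a noisy observation of the maximizer would depend on the summands almost only through $\sum_jG_j$. A robust logarithmic Sobolev inequality then forces its information about the $j$-th summand to grow geometrically in $j$. It would therefore carry almost no information about the first half of the sum. This is impossible, since the maximizer must be correlated with that half.

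\section{Bounds on the Regularization Parameter}\label{sec:lambda}

The following assumptions are in force from here on, with $\kappa\ge1$.

{\bf Design:} the rows $X_i$ of $X\in\R^{n\times p}$ are i.i.d.\ and $\kappa$-sub-Gaussian, with $EX_iX_i^T=I$. An anisotropic design with rows $\Sigma^{1/2}X_i$, $\Sigma\succ0$, reduces to this case through $\theta\mapsto\Sigma^{1/2}\theta$. Widths and errors are then measured after this map.

{\bf Noise:} in the linear model $y=X\theta^*+\omega$, the $\omega_i$ are i.i.d., independent of $X$, and $\kappa\sigma$-sub-Gaussian with variance $\sigma^2>0$.

For the loss $\frac1{2n}\|y-X\theta\|^2$, the analysis in \cite{bcfs15} requires $\lambda_n$ to exceed $R^*(X^T\omega/n)$, where $R^*$ is the dual norm.

\begin{theo}\label{thm:lambda}
Fix $\omega\ne0$, and put $\nu=\|\omega\|^2/\|\omega\|_\infty^2$ and $\beta=(1+\zeta(\nu))\kappa\|\omega\|/n$. Then $X^T\omega/n\preceq\beta g$. Hence for every norm $R$ and $t\ge0$, with $\phi=\sup_{u\in\Omega_R}\|u\|$,
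\[
ER^*(X^T\omega/n)\le\beta\,w(\Omega_R),\qquad P\big(R^*(X^T\omega/n)>\beta(w(\Omega_R)+\phi t)\big)\le e^{-t^2/2}.
\]
\end{theo}

Under the noise model, $\beta\sqrt n\to\kappa\sigma$ in probability.

{\bf The factor $\kappa$ is attained:} Let $X$ have i.i.d.\ symmetric entries with smallest sub-Gaussian parameter $\kappa$ and Cram\'er rate function $\Lambda^*$, and let $\omega$ be a sign vector. For any $\kappa'<\kappa$, convex duality gives an $x>0$ with $\Lambda^*(x)<x^2/2\kappa'^2$. Take $p=\lceil\exp(nx^2/2\kappa'^2)\rceil$. By Cram\'er's theorem, with probability tending to one,
\[
\|X^T\omega/n\|_\infty\ge x-o(1)=(\kappa'-o(1))\,w(B_1^p)/\sqrt n .
\]
So for the Lasso, the covariance of the design cannot replace $\kappa$.

\section{Least Squares Models: Restricted Eigenvalue Conditions}\label{sec:re}

We first extend the convex case of Gordon's inequality. Let $(X_i,y_i)$ be i.i.d., with $y_i$ depending on $X_i$ in any way. Let $\ell(\cdot,y)$ be convex, nonnegative and $L$-Lipschitz, with $L\ge1$ and $E\ell(0,y_1)^2\le L^2$. With $\ell^*$ the conjugate in the first argument, define
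\[
\cM(u)=\sup\big\{E[\psi\ip{X_1}{u}-\ell^*(\psi,y_1)]\ :\ \psi=\psi(X_1,y_1),\ E\psi^2\le1\big\}.
\]
This is a smoothed population loss, related to the Moreau envelope used for Gaussian designs in \cite{zkss22}.

\begin{theo}\label{thm:gordon}
Let $0<\epsilon\le1$ and $n\ge n_0(\epsilon,\kappa,L)$. For every closed proper convex $F$ with domain in $B_2^p$,
\[
E\min_u\Big\{\frac1n\sum_{i=1}^n\ell(\ip{X_i}{u},y_i)+F(u)\Big\}\ \ge\ E\min_u\Big\{\cM(u)-\frac{(1+\epsilon)\kappa}{\sqrt n}\ip gu+F(u)\Big\}-\epsilon .
\]
\end{theo}

To treat regularized and constrained estimators together, let $K$ be a nonempty closed convex set and put
\[
h_K(u)=\sup_{v\in K}\ip vu,\qquad d(K)=E\dist(g,K).
\]
If $K$ is the polar of a closed convex cone $\mathcal C$, then $h_K$ is $0$ on $\mathcal C$ and $+\infty$ elsewhere, and $d(K)=w(\mathcal C\cap B_2^p)$. For the error cone of the constrained estimator, this is the width $w(\bar A_c)$ of \cite{bcfs15}.

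\begin{theo}\label{thm:re}
Let $0<\epsilon\le1$ and $c=c_1\epsilon^{3/2}\kappa^{-6}$.

(a) If $n\ge(1+\epsilon)\kappa^2d(K)^2$, then with probability $1-o(1)$,
\[
\frac1n\|Xu\|_1+\frac1{\sqrt n}\,h_K(u)_+\ \ge\ c\|u\|\qquad\text{for all }u\in\R^p .
\]
In particular, if $\mathcal C$ is a closed convex cone with $w=w(\mathcal C\cap B_2^p)$ and $n\ge(1+\epsilon)\kappa^2w^2$, then with this probability $\frac1n\|Xu\|^2\ge c^2\|u\|^2$ for all $u\in\mathcal C$.

(b) For every $\kappa\ge1$ and $p$ there is an admissible design with the following property. For every closed convex cone $\mathcal C$ and every $n\le(1-\epsilon)\kappa^2w^2$, we have $\ker X\cap\mathcal C\neq\{0\}$ with probability tending to one as $w\to\infty$.
\end{theo}

Thus the worst-case sample complexity is $(1+o(1))\kappa^2w^2$ for each convex cone, as $w\to\infty$.

{\bf Convexity is needed:} Let the entries of $X$ be i.i.d., equal to $0$ with probability $2/3$ and to $\pm\sqrt3$ with probability $1/6$ each. Then $\kappa=1$ \cite{achl03}. Take $p=\lceil e^{0.45n}\rceil$ and $A=\{e_1,\dots,e_p\}$, so that $w^2(A)<0.91n$ for large $n$. Since $\log(3/2)<0.45$, some column of $X$ vanishes with probability tending to one. Hence Theorem~\ref{thm:re}(a) does not extend to arbitrary subsets of the sphere.

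\begin{theo}\label{thm:error}
Let $R$ be a closed proper convex function, let $\tau>0$, and suppose $K=\tau\,\partial R(\theta^*)$ is nonempty. Put $d=d(K)$. Use the loss $\frac1{2n}\|y-X\theta\|^2$ and $\lambda_n=(1+\epsilon)\kappa\sigma\tau/\sqrt n$, where $0<\epsilon\le1$. If $n\ge(1+\epsilon)\kappa^2d^2$ and $t\ge1$, then with probability at least $1-3e^{-t^2/2}-o(1)$, every solution of \eqref{eq:est} satisfies
\[
\|\hat\theta_{\lambda_n}-\theta^*\|\le\frac{(1+\epsilon)\kappa\sigma(d+t)}{\gamma\sqrt n},\qquad
\gamma=\max\Big\{\frac c2,\ 1-\frac{C\kappa^2(d+t)}{\epsilon\sqrt n}\Big\}^2,
\]
with $c$ as in Theorem~\ref{thm:re}.
\end{theo}

Least squares constrained to a norm ball with $\theta^*$ on its boundary is the case where $R$ is the indicator of that ball, and then $d=w$. For $\kappa=1$ and $1\ll w^2\ll n$ the bound is $(1+o(1))\sigma w/\sqrt n$. This is the exact small-noise error under a Gaussian design \cite{oyth13}.

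\section{Examples and Applications}\label{sec:ex}

Table~\ref{tab} combines Theorem~\ref{thm:re} with the width bounds of \cite{crpw12}. Designs with $\kappa=1$ include random signs, the uniform distribution on a cube, the sparse entries above, and all orthogonal projections of these. For random signs, \cite{oytr15} gives $w^2+o(p)$ samples for general cones, which is sharp when $w^2$ is comparable to $p$. Theorem~\ref{thm:re} gives $w^2+o(w^2)$ for every $p$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
Structure & Norm & Sufficient $n$, up to a factor $1+o(1)$\\ \hline
$s$-sparse vector & $L_1$ & $2\kappa^2s\log(ep/s)$\\
$p_1\times p_2$ matrix of rank $r$ & nuclear & $3\kappa^2r(p_1+p_2-r)$\\
sign vector & $L_\infty$ & $\kappa^2p/2$
\end{tabular}
\caption{Sample sizes for exact noiseless recovery by norm minimization, valid for every isotropic $\kappa$-sub-Gaussian design.}\label{tab}
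\end{table}

\section{Generalized Linear Models: Restricted Strong Convexity}\label{sec:glm}

Let $\cL(\theta)=\frac1n\sum_i[\varphi(\ip{X_i}{\theta})-y_i\ip{X_i}{\theta}]$, with $\varphi''$ continuous and positive. Logistic and Poisson regression are examples. The sample complexity bound of \cite{bcfs15} for these losses has the same order as for least squares. On convex cones the leading constant is also the same.

\begin{theo}\label{thm:glm}
Let $\|\theta^*\|\le r$, let $\mathcal C$ be a closed convex cone, and let $n\ge(1+\epsilon)\kappa^2w^2(\mathcal C\cap B_2^p)$ with $0<\epsilon\le1$. There is $c'=c'(\epsilon,\kappa,r,\varphi)>0$ such that, with probability $1-o(1)$,
\[
\cL(\theta^*+u)-\cL(\theta^*)-\ip{\nabla\cL(\theta^*)}{u}\ge c'\|u\|^2\qquad\text{for all }u\in\mathcal C\cap B_2^p .
\]
\end{theo}

The left side vanishes on $\ker X$, so the threshold is optimal by Theorem~\ref{thm:re}(b).

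\section{Conclusions}\label{sec:conc}

For sums, Talagrand's comparison holds with constant $1+o(1)$ in every dimension. This turns the Gaussian width bounds on the regularization parameter and the sample complexity into sharp worst-case statements.

Two quantitative questions remain. The rate $(\log n)^{-1/4}$ is slow and its constant is large, so the results identify limits and do not give practical finite-sample constants. We do not know whether a polynomial rate holds uniformly in $p$. Also, close to the threshold we bound the restricted eigenvalue away from zero but do not find its worst-case value.

\section*{Appendix}
\appendix

\section{Background and Preliminaries}

We use the following known facts. Mutual information $I$ and relative entropy $\KL$ are in nats.

{\bf Property 1:} If $\xi$ is $a$-sub-Gaussian conditionally on $\cF$, then $\tn{E[\xi|W,\cF]}^2\le2a^2I(\xi;W|\cF)$ for every $W$. This is the Donsker--Varadhan inequality applied to linear functions.

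{\bf Property 2:} Let $V$ be square integrable and $Y_\gamma=\sqrt\gamma\,V+Z$, with $Z$ standard Gaussian and independent of $V$. Then $\frac{d}{d\gamma}I(V;Y_\gamma)=\frac12\tn{V-E[V|Y_\gamma]}^2$ \cite{gsv05}. Moreover \cite{verd10}, for $x\in\R^p$ and $q>0$,
\begin{equation}\label{eq:verdu}
2\KL\big(V\,\|\,N(x,I/q)\big)=\int_0^\infty E\Big\|E[V|Y_\gamma]-\frac{qx+\sqrt\gamma\,Y_\gamma}{q+\gamma}\Big\|^2d\gamma .
\end{equation}

{\bf Property 3:} If $\xi\preceq g$, there is a coupling with $E[g|\xi]=\xi$ \cite{stra65}. If the law of $\xi$ depends measurably on a parameter, the coupling can be chosen measurably in it \cite{levi17}.

{\bf Property 4:} If $V\preceq\beta g$ and $f$ is convex and $\rho$-Lipschitz, then $Ee^{t(f(V)-Ef(\beta g))}\le e^{t^2\rho^2\beta^2/2}$ for $t\ge0$. This follows from Gaussian concentration, since $e^{tf}$ is convex. Hence $P(f(V)>Ef(\beta g)+\rho\beta t)\le e^{-t^2/2}$. Also, any $N$ such vectors satisfy $E\max_lf(V_l)\le Ef(\beta g)+\rho\beta\sqrt{2\log N}$.

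{\bf Property 5:} For $A\subseteq S^{p-1}$ and $t\ge1$, with probability at least $1-2e^{-t^2}$ we have $\sup_{u\in A}|\,\|Xu\|-\sqrt n\,|\le C\kappa^2(w(A)+t)$ \cite{lmpv17}.

{\bf Property 6:} Let $\mathcal C$ be a closed convex cone with $w=w(\mathcal C\cap B_2^p)$, and fix $\epsilon>0$. The kernel of a Gaussian matrix with at most $(1-\epsilon)w^2$ rows meets $\mathcal C\setminus\{0\}$ with probability tending to one as $w\to\infty$, uniformly in $p$ \cite[Theorem 7.1]{almt14}.

\section{Gaussian Domination of Sub-Gaussian Sums}

\subsection{Width and Information}

Let $U$ be a random vector with values in a finite set $T\subset\R^p$. Define
\[
\cW(U)=\inf_{h:T\to\R}\Big\{E\max_{u\in T}[\ip gu-h(u)]+Eh(U)\Big\}.
\]
This is the dual form of Fernique's functional; see \cite{vanh25}. For an integrable random vector $S$ and $c>0$,
\begin{equation}\label{eq:reduce}
E\ip SU\le c\,\cW(U)\ \text{ for all finitely valued functions $U$ of $S$}\quad\Longrightarrow\quad S\preceq cg .
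\end{equation}
Indeed, let $f(x)=\max_{u\in T}[\ip xu-c\,h(u)]$ and let $U$ be a maximizer at $x=S$. Then $Ef(S)=E\ip SU-cEh(U)\le Ef(cg)$. Every convex function on $\R^p$ is an increasing limit of such $f$.

Let $B$ be a Brownian motion in $\R^p$, independent of all other variables, and put $W_s=sU+B_{s^2}/s$. Thus $W_s$ is $sU$ plus standard Gaussian noise. For a random variable $A$ and a $\sigma$-field $\cF$, define
\[
J(A|\cF)=\int_0^\infty I(A;W_s|\cF)\,\frac{ds}{s^2},
\]
and write $J(A)$ when $\cF$ is trivial. The functional $J$ inherits the chain rule from $I$, together with two other rules:
\begin{itemize}
\item[(J1)] $J(A|\cF)\le J(A|\cF,A')$ if $A'$ is independent of $(A,\cF)$.
\item[(J2)] $J(A|\cF)\le J(U|\cF)$, with equality if $A$ determines $U$. The quantity $J(U|\cF)$ does not increase when $\cF$ is enlarged.
\end{itemize}
With $v(s)=\tn{U-E[U|W_s]}^2$, Property 2 gives $I(U;W_s)=\int_0^srv(r)\,dr$. Therefore $J(U)=\int_0^\infty v(s)\,ds$.

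The first bound in the next lemma is an information form of the majorizing measure theorem. The argument for it follows the Bayesian proof of Zadik \cite{zadi26}; related formulas appear in \cite{liu25,pazh26}. The second bound is the stability statement that we need.

\begin{lemm}\label{lem:pyth}
We have $J(U)\le2\cW(U)$. If $Y$ is standard Gaussian and jointly distributed with $U$ in any way, then
\[
(E\ip YU)^2+\tfrac14J(U|Y)^2\le\cW(U)^2 .
\]
\end{lemm}

\begin{proof}
Let $Z$ be an independent standard Gaussian vector, fix $h$, and consider
\[
\Psi(s)=\max_{u\in T}\big[\ip Zu-h(u)-\tfrac s2\|u-U\|^2\big].
\]
Expanding the square shows that the maximizer $\hat u_s$, with ties broken by a fixed rule, is a function of $sU+Z$. Hence $E\|\hat u_s-U\|^2\ge v(s)$. The function $\Psi$ is piecewise linear with slope $-\frac12\|\hat u_s-U\|^2$, and it equals $\ip ZU-h(U)$ for large $s$. Integrating the slope and taking expectations gives
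\begin{equation}\label{eq:area}
\tfrac12J(U)\le E\max_{u\in T}[\ip Zu-h(u)]+Eh(U).
\end{equation}
This proves the first claim.

For $\tau>0$, apply \eqref{eq:area} conditionally on $Y$, with $h(u)$ replaced by $(\sqrt{1+\tau^2}\,h(u)-\ip Yu)/\tau$. Multiply by $\tau$, average over $Y$, and take the infimum over $h$. Since $Y+\tau Z$ has the law of $\sqrt{1+\tau^2}\,g$,
\[
E\ip YU+\tfrac\tau2J(U|Y)\le\sqrt{1+\tau^2}\,\cW(U).
\]
Replace $Y$ by $-Y$ if $E\ip YU<0$, and optimize over $\tau$.
\end{proof}

The next lemma is chaining with mutual information, as in \cite{aav18}.

\begin{lemm}\label{lem:chain}
If $V$ is $1$-sub-Gaussian, then $E\ip VU\le3\sqrt{J(V)\,\cW(U)}$. In particular, $V\preceq5g$.
\end{lemm}

\begin{proof}
Given $W_s$, the path $(W_r)_{r\le s}$ is independent of $(U,V)$. So $U_s=E[U|W_s]$ is a martingale running from $EU$ to $U$, and $\tn{U_{2s}-U_s}^2=v(s)-v(2s)$. By Property 1,
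\[
E\ip{V}{U_{2s}-U_s}=E\ip{E[V|W_{2s}]}{U_{2s}-U_s}\le\sqrt{2I(V;W_{2s})}\sqrt{v(s)-v(2s)} .
\]
The left sides sum to $E\ip VU$ along each sequence $s=2^kr$, $k\in\mathbb Z$. Integrate over $r\in[1,2]$ against $dr/r$ and use the Cauchy--Schwarz inequality:
\[
(\log2)\,E\ip VU\le\Big(\int_0^\infty2I(V;W_{2s})\frac{ds}{s^2}\Big)^{1/2}\Big(\int_0^\infty(v(s)-v(2s))\,ds\Big)^{1/2}=\sqrt{2J(V)J(U)} .
\]
The first claim follows from $J(U)\le2\cW(U)$ and $2/\log2<3$. The second follows from $J(V)\le J(U)$, $3\sqrt2<5$ and \eqref{eq:reduce}.
\end{proof}

\subsection{A Robust Logarithmic Sobolev Inequality}

\begin{lemm}\label{lem:lsi}
Let $P,Q$ be square integrable random vectors in $\R^p$, let $A=P+Q$, and let
\[
D=E\KL\big(\mathrm{law}(P|A)\,\|\,N(A/2,I/2)\big).
\]
Then $\sqrt{2\KL(P\,\|\,N(0,I))}\le\tn{E[Q|P]}+\sqrt{8D}$.
\end{lemm}

When $D=0$, the vector $E[Q|P]$ is the score of $P$ relative to the Gaussian, and this is the Gaussian logarithmic Sobolev inequality. The proof perturbs the semigroup, or drift, proof of that inequality \cite{lehe13}.

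\begin{proof}
Put $Y_\gamma=\sqrt\gamma\,P+Z$ and $a_\gamma=(1+\gamma)E[P|Y_\gamma]-\sqrt\gamma\,Y_\gamma$. Let $\pi(d\gamma)=(1+\gamma)^{-2}d\gamma$, a probability measure on $(0,\infty)$. By \eqref{eq:verdu}, $2\KL(P\,\|\,N(0,I))=\int\tn{a_\gamma}^2d\pi$. Now apply \eqref{eq:verdu} conditionally on $A$, and then Jensen's inequality given $Y_\gamma$:
\[
2D=\int_0^\infty E\Big\|E[P|Y_\gamma,A]-\frac{A+\sqrt\gamma\,Y_\gamma}{2+\gamma}\Big\|^2d\gamma
\ge\int_0^\infty\frac{\tn{a_\gamma-E[Q|Y_\gamma]}^2}{(2+\gamma)^2}\,d\gamma
\ge\frac14\int\tn{a_\gamma-E[Q|Y_\gamma]}^2d\pi .
\]
Since $\tn{E[Q|Y_\gamma]}\le\tn{E[Q|P]}$, the triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

{\bf Step 1: coupling.} By Property 3, we can draw $G_1,\dots,G_m$ independently given $\xi=(\xi_1,\dots,\xi_m)$ so that the following holds. The law of $G_j$ given $\xi$ depends only on $\xi_{\le j}$ and has mean $\xi_j$, and $G_j$ is standard Gaussian given $\xi_{<j}$. Let $\cF_j=\sigma(\xi_{\le j},G_{\le j})$. Then $G_{j+1},\dots,G_m$ are i.i.d.\ standard Gaussian and independent of $\cF_j$. Also, $\xi_{j+1}$ is $(1-\delta)$-sub-Gaussian given $\cF_j$.

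Let $S=m^{-1/2}\sum_j\xi_j$ and $Y=m^{-1/2}\sum_jG_j$. Let $U$ be a finitely valued function of $S$, and put
\[
b=E\ip SU=E\ip YU,\qquad D=J(U|Y).
\]
By \eqref{eq:reduce}, we must show that $b\le(1-10^{-8}\delta^4)\cW(U)$. If $\cW(U)=0$, Lemma~\ref{lem:pyth} gives $b=0$. Otherwise rescale $U$ so that $\cW(U)=1$. We may assume $b\ge0.99$. Lemma~\ref{lem:pyth} gives
\begin{equation}\label{eq:pyth}
b^2+D^2/4\le1,\qquad J(U)\le2 .
\end{equation}
It remains to bound $D$ from below.

{\bf Step 2: two kinds of information are bounded by $D$.} Define
\[
D_j=J(G_j\,|\,\cF_{j-1},G_j+G_{j+1})\quad(j<m),\qquad D_j'=J(\xi_j\,|\,\cF_{j-1},G_j)\quad(j\le m).
\]
Write $G=(G_1,\dots,G_m)$. By (J1), $D_j'\le J(\xi_j|\xi_{<j},G)$. The chain rule and (J2) give $\sum_jD_j'\le J(U|G)\le D$.

Next fix a parity. Let $\mathbf A$ list the sums $G_j+G_{j+1}$ over all $j<m$ of that parity, together with any $G_i$ left unpaired. For such $j$, the variables $(\cF_{j-1},\mathbf A)$ consist of $(\cF_{j-1},G_j+G_{j+1})$ and functions of $G_{j+2},\dots,G_m$. So (J1) gives $D_j\le J(\xi_j,G_j|\cF_{j-1},\mathbf A)$. By the chain rule these terms sum to at most $J(U|\mathbf A)$, which is at most $D$ because $\mathbf A$ determines $Y$. Adding the two parities gives $\sum_jD_j\le2D$. Therefore $e_j=2\sqrt{D_j}+\sqrt{D_j'}$ satisfies
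\begin{equation}\label{eq:e}
\Big(\sum_{j<m}e_j^2\Big)^{1/2}\le(2\sqrt2+1)\sqrt D\le4\sqrt D .
\end{equation}

{\bf Step 3: information grows geometrically.} Let $x_j=J(\xi_j,G_j|\cF_{j-1})^{1/2}$, so that $\sum_jx_j^2=J(U)\le2$. Fix $j<m$ and $s>0$. Apply Lemma~\ref{lem:lsi} to $(G_j,G_{j+1})$ conditionally on $(W_s,\cF_{j-1})$, and take $L^2$ norms over the conditioning. This gives
\[
\sqrt{2I(G_j;W_s|\cF_{j-1})}\le\tn{E[G_{j+1}|W_s,\cF_{j-1},G_j]}+\sqrt{8I(G_j;W_s|\cF_{j-1},G_j+G_{j+1})} .
\]
Since $W_s$ is a function of $(\xi,B)$, we have $E[G_{j+1}|W_s,\cF_j]=E[\xi_{j+1}|W_s,\cF_j]$. By Jensen's inequality and Property 1, the first term on the right is at most
\[
\tn{E[\xi_{j+1}|W_s,\cF_j]}\le(1-\delta)\sqrt{2I(\xi_{j+1};W_s|\cF_j)} .
\]
Taking norms in $L^2(ds/s^2)$ gives $J(G_j|\cF_{j-1})^{1/2}\le(1-\delta)x_{j+1}+2\sqrt{D_j}$. Since $x_j^2=J(G_j|\cF_{j-1})+D_j'$, we obtain
\[
x_j\le(1-\delta)x_{j+1}+e_j\qquad(j<m).
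\]
Let $k=m/2\ge4/\delta$. Iterating, $x_j\le e^{-4}x_{j+k}+\sum_{l=0}^{k-1}(1-\delta)^le_{j+l}$ for $j\le k$. By \eqref{eq:e} and the triangle inequality,
\begin{equation}\label{eq:upper}
\Big(\sum_{j\le k}x_j^2\Big)^{1/2}\le\sqrt2\,e^{-4}+\frac{4\sqrt D}\delta\le\frac1{30}+\frac{4\sqrt D}\delta .
\end{equation}

{\bf Step 4: the first half carries information.} Let $Y_1=k^{-1/2}\sum_{j\le k}G_j$ and $Y_2=k^{-1/2}\sum_{j>k}G_j$. Lemma~\ref{lem:pyth} gives $E\ip{Y_2}U\le1$. Since $Y_1+Y_2=\sqrt2\,Y$, we get $E\ip{Y_1}U\ge\sqrt2\,b-1\ge0.4$. By Lemma~\ref{lem:chain} and the chain rule,
\[
\frac2{15}\le J(Y_1)^{1/2}\le\Big(\sum_{j\le k}x_j^2\Big)^{1/2}.
\]
Comparing with \eqref{eq:upper} gives $D\ge\delta^2/1600$. Now \eqref{eq:pyth} gives $b\le1-D^2/8\le1-10^{-8}\delta^4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Showing that near-extremizers are Gaussian by summing copies is a familiar strategy for information inequalities \cite{gena14}. Here it takes the form of an iteration.

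Let $\mathcal S_N$ be the class of sums $N^{-1/2}\sum_{i\le N}\xi_i$, in any dimension, where each $\xi_i$ is $1$-sub-Gaussian given the past. Write $\mathcal S_N\preceq cg$ if every member is dominated by $cg$. Lemma~\ref{lem:chain} gives $\mathcal S_1\preceq5g$.

Suppose $\mathcal S_N\preceq cg$ with $c\ge1+\epsilon$ and $0<\epsilon\le1$. Let $m=2\lceil8/\epsilon\rceil$. Cut a sequence of length $Nm$ into $m$ consecutive blocks, and divide each block sum by $c\sqrt N$. Given the past, each resulting vector is dominated by $g$. It is also $(1-\epsilon/2)$-sub-Gaussian, because $1/c\le1-\epsilon/2$. Lemma~\ref{lem:step} gives
\[
\mathcal S_{Nm}\preceq c\,(1-10^{-8}\epsilon^4/16)\,g .
\]
So $O(\epsilon^{-3})$ such steps bring the constant from at most $1+4\epsilon$ to at most $1+\epsilon$. Do this for $\epsilon=1,\frac12,\frac14,\dots$ in turn. For each dyadic $\epsilon$ we obtain $N_\epsilon$ with
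\[
\mathcal S_{N_\epsilon}\preceq(1+\epsilon)g,\qquad\log N_\epsilon\le C\epsilon^{-3}\log(2/\epsilon)\le C\epsilon^{-4}.
\]

For general weights, discard terms with $a_i=0$ and let $N=N_\epsilon$. Put index $i$ in group $l$ when $\sum_{i'\le i}a_{i'}^2\in((l-1)/N,l/N]$. Each of the $N$ group sums is $(1/N+1/n)^{1/2}$-sub-Gaussian given the past. Hence $\sum_i\xi_i\preceq(1+\epsilon)\sqrt{1+N/n}\;g$. For large $n$, choose a dyadic $\epsilon\le C(\log n)^{-1/4}$ with $N_\epsilon\le\sqrt n$. For bounded $n$, the sum is $1$-sub-Gaussian and Lemma~\ref{lem:chain} suffices. \qed

\section{Bounds on the Regularization Parameter}

{\bf Proof of Theorem~\ref{thm:lambda}.} Apply Theorem~\ref{thm:main} to $\xi_i=\omega_iX_i/(\kappa\|\omega\|)$, for which $a_i^2=\omega_i^2/\|\omega\|^2\le1/\nu$. The function $R^*$ is convex and $\phi$-Lipschitz, and $ER^*(g)=w(\Omega_R)$. Property 4 gives the tail bound. \qed

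\section{Restricted Eigenvalue Conditions}

\subsection{Proof of Theorem~\ref{thm:gordon}}

We replace the samples by Gaussian linear terms one block at a time. This is a one-sided version of the cavity method \cite{elka18}.

Write $\ell_i(u)=\ell(\ip{X_i}u,y_i)$. Only $\psi$ with $|\psi|\le L$ contribute to $\cM$. The function $\cM$ is convex, and it is $1$-Lipschitz by isotropy. On $B_2^p$ we have $0\le\cM\le E\ell_1\le2L$ and $E\ell_1^2\le4L^2$.

Set $s=\epsilon/2$, and fix $\eta\in(0,1)$ with $(1+\eta)^2/(1-\eta)\le1+\epsilon$. A small $\rho>0$ and a large integer $M$ are chosen below. Put $m=\lfloor n/M\rfloor$ and $\beta=(1+\epsilon)\kappa\sqrt m/n$. We claim that every closed proper $s$-strongly convex $H$ with domain in $B_2^p$ satisfies
\begin{equation}\label{eq:block}
E\min_u\Big\{H(u)+\frac1n\sum_{i\le m}\ell_i(u)\Big\}\ge E\min_u\Big\{H(u)+\frac mn\cM(u)-\beta\ip gu\Big\}-\frac{m\epsilon}{2n}.
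\end{equation}

Let $u_0$ minimize $H$, and assume $H(u_0)=0$. The function
\[
f(z)=\max_{\|u-u_0\|\le\rho}\,[\ip z{u-u_0}-H(u)]
\]
is nonnegative, convex and $\rho$-Lipschitz. Inserting the maximizer for $z=\beta g$ shows that the expectation on the right of \eqref{eq:block} is at most
\begin{equation}\label{eq:right}
\frac mn(\cM(u_0)+\rho)-Ef(\beta g).
\end{equation}

Let $\Lambda=\{\lambda\in\R^m:\|\lambda\|\le(1+\eta)\sqrt m,\ \|\lambda\|_\infty\le L\}$. A volume argument gives $\mathcal N\subset\Lambda$ with $|\mathcal N|\le(3/\eta)^m$ and $\Lambda\subseteq\mathcal N+\eta\Lambda$. It follows that $(1-\eta)\Lambda\subseteq\mathrm{conv}\,\mathcal N$. Once $m\ge L^2$ and $\zeta(m/L^2)\le\eta$, Theorem~\ref{thm:main} gives $\frac1{n(1-\eta)}\sum_i\lambda_iX_i\preceq\beta g$ for each $\lambda\in\mathcal N$. By convexity of $f$ and Property 4,
\begin{equation}\label{eq:unif}
\Phi:=\sup_{\lambda\in\Lambda}f\Big(\frac1n\sum_{i\le m}\lambda_iX_i\Big)\quad\text{satisfies}\quad E\Phi\le Ef(\beta g)+\frac mn\,2\kappa\rho\sqrt{2\log(3/\eta)} .
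\end{equation}

Choose $\psi$ attaining $\cM(u_0)$ to within $\rho$. Put $\lambda_i=\psi(X_i,y_i)$ and
\[
Q=\frac1n\sum_{i\le m}[\lambda_i\ip{X_i}{u_0}-\ell^*(\lambda_i,y_i)] .
\]
Then $EQ\ge\frac mn(\cM(u_0)-\rho)$. Also $Q\le\frac1n\sum_{i\le m}\ell_i(u_0)$, so $EQ_+^2\le(2Lm/n)^2$. Chebyshev's inequality gives $P(\lambda\notin\Lambda)\le L^2/(\eta^2m)$.

The objective on the left of \eqref{eq:block} is nonnegative. It is at least $a=s\rho^2/2$ when $\|u-u_0\|>\rho$. If $\lambda\in\Lambda$ and $\|u-u_0\|\le\rho$, it is at least $Q-\Phi$, by the Fenchel inequality and the symmetry of $\Lambda$. Its minimum is therefore at least
\[
Q-\Phi-(Q-a)_+-Q_+1_{\{\lambda\notin\Lambda\}} .
\]
Use $(Q-a)_+\le Q_+^2/4a$, and compare with \eqref{eq:right} and \eqref{eq:unif}. We obtain \eqref{eq:block} with $\epsilon/2$ replaced by
\[
2\rho+2\kappa\rho\sqrt{2\log(3/\eta)}+\frac{2L^2}{s\rho^2M}+\frac{2L^2}{\eta\sqrt m}.
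\]
Choosing $\rho$, then $M$, then $n_0$ makes this at most $\epsilon/2$. This proves the claim.

Now add $\frac s2\|u\|^2$ to $F$, which costs at most $\epsilon/4$, and drop the last $n-Mm$ losses, which are nonnegative. Apply \eqref{eq:block} to each of the $M$ blocks in turn, conditionally on all other terms and with a fresh Gaussian vector. This costs at most $\epsilon/2$. Replacing $\frac{Mm}n\cM$ by $\cM$ costs at most $2LM/n\le\epsilon/4$ for large $n$. The accumulated Gaussian term has scale $\beta\sqrt M\le(1+\epsilon)\kappa/\sqrt n$, and increasing the scale can only lower the expected minimum. Dropping $\frac s2\|u\|^2$ again completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:re}}

We will use the inequality
\begin{equation}\label{eq:dist}
\ip zu\le h_K(u)+\dist(z,K)\|u\|\qquad(z,u\in\R^p).
\end{equation}

{\bf Part (a).} Let $\eta=\epsilon/20$. Split $X$ into $X'$ with $n_1=n-\lfloor\eta n\rfloor$ rows and $X''$ with the remaining $n_2$ rows. We show that $X'$ confines the bad directions to a set of small width, and that $X''$ removes them.

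Put $L=4\kappa^2/\sqrt\eta$, $a=\kappa\sqrt\eta$ and $b=(1+2\eta)\kappa$. Since $(1+2\eta)^2\le(1-\eta)^3(1+\epsilon)$, the hypothesis gives $b\,d(K)/\sqrt{n_1}\le1-\eta$. For a unit vector $u$, the variable $z=\ip{X_1}u$ has $Ez^2=1$ and $Ez^4\le16\kappa^4$. For the loss $L|\cdot|$, the choice $\psi=z1_{\{|z|\le L\}}$ and homogeneity give $\cM(u)\ge(1-\eta)\|u\|$ for all $u$.

Let $g'$ be an independent standard Gaussian vector and set
\[
\Xi=E_{g'}\max_{\|u\|\le1}\Big\{\frac{a\ip{g'}u-b\,h_K(u)}{\sqrt{n_1}}-\frac L{n_1}\|X'u\|_1\Big\}\ \ge0 .
\]
Apply Theorem~\ref{thm:gordon} conditionally on $g'$, with any accuracy $\epsilon'\le\eta$. The two Gaussian terms combine to one of scale at most $b/\sqrt{n_1}$, because $(1+\eta)^2\kappa^2+a^2\le b^2$. For large $n$, by \eqref{eq:dist},
\begin{align*}
E\Xi&\le\epsilon'+E\max_{\|u\|\le1}\Big\{\frac b{\sqrt{n_1}}\big(\ip gu-h_K(u)\big)-(1-\eta)\|u\|\Big\}\\
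&\le\epsilon'+\frac b{\sqrt{n_1}}E\big(\dist(g,K)-d(K)\big)_+\le\epsilon'+\frac b{\sqrt{n_1}} .
\end{align*}
The last step is the Gaussian Poincar\'e inequality. Since $\epsilon'$ is arbitrary, $E\Xi=o(1)$.

Consider the set
\[
A=\big\{u\in B_2^p:\ \tfrac1n\|X'u\|_1+\tfrac1{\sqrt n}h_K(u)_+\le c\big\}.
\]
Restricting the maximum in $\Xi$ to $A$ gives $a\,w(A)/\sqrt{n_1}\le2(L+b)c+\Xi$. Hence, with probability $1-o(1)$,
\[
w(A)\le C\kappa c\sqrt n/\eta .
\]

Condition on such an $X'$ and apply the small-ball argument \cite{mend15} to $X''$. Let $\chi(z)=\min(|z|,1)$. The Paley--Zygmund inequality gives $E\chi(\ip{X_1}u)\ge q:=1/(60\kappa^4)$ for unit $u$. By symmetrization, contraction and Lemma~\ref{lem:chain},
\[
E\sup_{u\in A}\Big\{E\chi(\ip{X_1}u)-\frac1{n_2}\sum_{i}\chi(\ip{X_i''}u)\Big\}\le\frac{10\kappa\,w(A)}{\sqrt{n_2}}\le\frac{C\kappa^2c}{\eta^{3/2}}\le\frac q4,
\]
provided $c_1$ is small. By the bounded differences inequality, the supremum is at most $q/2$ with probability $1-o(1)$. Every unit vector $u\in A$ then satisfies $\frac1n\|Xu\|_1\ge qn_2/2n\ge c$, again for small $c_1$. Unit vectors outside $A$ satisfy the claim by the definition of $A$. The statement for cones follows from $\|Xu\|_1\le\sqrt n\|Xu\|$.

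{\bf Part (b).} Let each row be $N(0,\kappa^2I)$ with probability $\kappa^{-2}$, and zero otherwise. This design is isotropic and $\kappa$-sub-Gaussian. If $n\le(1-\epsilon)\kappa^2w^2$, then with probability tending to one at most $(1-\epsilon/2)w^2$ rows are nonzero. Now apply Property 6. \qed

\subsection{Proof of Theorem~\ref{thm:error}}

The argument refines the gradient bound in \cite[Lemma 2]{bcfs15}. Let $\Delta=\hat\theta_{\lambda_n}-\theta^*$, which we may assume is nonzero. Put $\mu=(1+\epsilon)\kappa\sigma/\sqrt n$ and $\mu_0=(1+\epsilon/2)\kappa\sigma/\sqrt n$. Optimality and the monotonicity of $\partial R$ give
\begin{equation}\label{eq:basic}
\tfrac1n\|X\Delta\|^2+\mu\,h_K(\Delta)\le\tfrac1n\ip{X^T\omega}\Delta .
\end{equation}
With probability $1-o(1)$ over $\omega$, the number $\beta$ in Theorem~\ref{thm:lambda} is at most $\mu_0$. Condition on such an $\omega$. By Property 4, $\dist(X^T\omega/(n\mu_0),K)\le d+t$ with probability at least $1-e^{-t^2/2}$.

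Put $N(u)=h_K(u)+(d+t)\|u\|$. Averaging \eqref{eq:dist} over $z=g$ shows that $N\ge0$. By \eqref{eq:dist}, the right side of \eqref{eq:basic} is at most $\mu_0N(\Delta)$. Hence
\begin{equation}\label{eq:basic2}
\tfrac1n\|X\Delta\|^2+(\mu-\mu_0)N(\Delta)\le\mu(d+t)\|\Delta\| .
\end{equation}
It remains to show that $\frac1n\|X\Delta\|^2\ge\gamma\|\Delta\|^2$.

First, \eqref{eq:basic} and $\|\omega\|/n\le\mu$ give $h_K(\Delta)\le\|X\Delta\|$. Theorem~\ref{thm:re}(a) then gives $2\|X\Delta\|/\sqrt n\ge c\|\Delta\|$.

Second, by \eqref{eq:basic2}, the vector $\Delta/\|\Delta\|$ lies in the fixed set $\{u\in S^{p-1}:N(u)\le4(d+t)/\epsilon\}$. By \eqref{eq:dist}, this set has width at most $4(d+t)/\epsilon$. Property 5 gives the other term in $\gamma$. \qed

\section{Generalized Linear Models: Restricted Strong Convexity}

{\bf Proof of Theorem~\ref{thm:glm}.} Apply Theorem~\ref{thm:re}(a), and Property 5 with $t=\sqrt n$. With $b=C\kappa^2$ and probability $1-o(1)$, we have $\|X\theta^*\|\le br\sqrt n$, and every unit $v\in\mathcal C$ satisfies $\|Xv\|_1\ge cn$ and $\|Xv\|\le b\sqrt n$.

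Let $\alpha=c^2/8b^2$ and $T=br/\sqrt\alpha$. By the Cauchy--Schwarz inequality, at least $2\alpha n$ rows have $|\ip{X_i}v|\ge c/2$. At most $\alpha n$ rows have $|\ip{X_i}{\theta^*}|>T$. So at least $\alpha n$ rows satisfy both $|\ip{X_i}v|\ge c/2$ and $|\ip{X_i}{\theta^*}|\le T$.

Take $u=\|u\|v$ with $\|u\|\le1$. Row $i$ contributes $\frac1n[\varphi(x+z)-\varphi(x)-\varphi'(x)z]$, where $x=\ip{X_i}{\theta^*}$ and $z=\ip{X_i}u$. This expression is nonnegative and grows as $z$ moves away from zero in either direction. Since $c\le1$, each of the $\alpha n$ rows above contributes at least $\frac1{2n}(c\|u\|/2)^2\min_{|x|\le T+1}\varphi''(x)$. The theorem follows with $c'=\frac18\alpha c^2\min_{|x|\le T+1}\varphi''(x)$. \qed

\end{document}
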